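# Closed-Loop Stability of Frequency-Domain Data-Driven Predictive Control: The 1-Norm versus Smooth Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-domain data-driven predictive control (FreePC) predicts with a linear combination of measured sinusoids and penalizes the 1-norm of the coefficients. In this paper, we ask what this penalty does to the closed loop. For exact frequency-response data, an initial window of at least two samples and a convex differentiable stage cost, the 1-norm rules out asymptotic stability of a set-point in the interior of the constraints, for all horizons and all positive weights. A $p$-norm with $1<p<\infty$ has the opposite effect. If the data are persistently exciting, the slack is penalized enough and the stage cost is at most quadratic, then the origin is locally exponentially stable for every horizon and every positive weight. This needs no terminal ingredients, covers unstable plants and tolerates small errors in the data. For exact frequency-response data of a plant without poles on the unit circle, a positive definite quadratic cost and no slack, we obtain two further results. Without constraints, long horizons on fine grids give global exponential stability for all weights at once. With convex constraints, a horizon of one period gives recursive feasibility and an explicit region of attraction. An example shows that the time-domain scheme can be unstable for every horizon and positive weight.

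## I. Introduction

Willems' fundamental lemma [1] expresses the trajectories of a linear time-invariant (LTI) system as linear combinations of recorded ones. It underlies data-enabled predictive control (DeePC) [2]. Meijer, Scheres, Nouwens, Dolk and Heemels [3] proved a version of the lemma for frequency-domain data, such as samples of a frequency-response function (FRF), and used it to define FreePC. They showed that FreePC and DeePC coincide for exact data when the regularization is switched off. The scheme that they propose and simulate, however, penalizes the 1-norm of the coefficient vector.

Closed-loop guarantees are available for time-domain data. Practical stability is proved in [4] using terminal equality constraints and in [5] using a sufficiently long horizon. Both papers take a squared 2-norm with a weight proportional to a small noise bound, so the regularizer acts as a perturbation. The 1-norm has been interpreted as a convex relaxation [6], and its effect on the predictions is described in [7]. The role of the spectral content of the data is discussed in [8]. We know of no closed-loop analysis of FreePC.

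Such an analysis cannot simply be imported from the time domain. Advancing a sum of sinusoids by one sample only changes the phases of its coefficients. The regularizer of FreePC therefore assigns exactly the same price to the previous plan one step later. This may make it a Lyapunov function. It may also make the controller keep the previous plan forever.

In this paper, we show that both happen, and that the choice of norm decides which. Our contributions are the following.

(a) With the 1-norm and exact FRF data, FreePC sustains all small offsets. It also sustains all small oscillations at measured frequencies whose period is at most half the initial window (Theorem 1).

(b) With a smooth shift-invariant norm and a sufficiently large slack penalty, FreePC is locally exponentially stable for every horizon and weight. We bound the rate, the region of attraction and the tolerable noise (Theorem 2). The required amount of data does not depend on the horizon.

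(c) In a nominal linear-quadratic setting, stability is global for all weights once the horizon is long (Theorem 3). A horizon of one period handles constraints without a terminal set (Theorem 4).

Several ideas come from elsewhere. For the 2-norm and zero stage cost, (b) is akin to the stability of Yule–Walker predictors [9] and to Fejér's theorem on the zeros of minimal polynomials [10]. Certifying 1-norm minimality with a Fejér-type kernel is standard in super-resolution [11]. Block coordinate descent is known to stall on nonsmooth functions [12], and the splitting in Lemma 2 is of the kind used in subspace correction [13]. Model-based predictive control with periodic plans, which Theorem 4 resembles, is studied in [14], [15].

Section II collects preliminaries and Section III states the problem. Sections IV and V treat the 1-norm and smooth norms, respectively, and Section VI contains the nonlocal results. Section VII concludes. The proofs are in the Appendix.

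## II. Preliminaries

### A. Basic notation

We write $\mathbb Z_{[a,b]}=\{a,\dots,b\}$ and $v_{[a,b]}=(v_a,\dots,v_b)$, where parentheses denote vertical stacking. The imaginary unit is $j$, and $^*$ denotes complex conjugation. The $p$-norm of a complex vector is formed from the moduli of its entries, and $1/p+1/p'=1$.

### B. The fundamental lemma for frequency-domain data

Consider the unknown LTI system

$$\Sigma:\quad x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,$$

with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, $y_k\in\mathbb R^{n_y}$ and transfer function $H$. Let $w_k=(u_k,y_k)$. The following assumption holds throughout.

**Assumption 1.** $\Sigma$ is controllable and observable, and the integer $\bar T\geqslant1$ is at least its observability index.

Let $\mathcal B$ be the space of trajectories of length $\bar T$. The *window* $\xi_k=w_{[k-\bar T,k-1]}\in\mathcal B$ determines $x_k$ and, together with $u_k$, the next window. It serves as the state of the closed loop.

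As in [3], data are given at the points $z_m=e^{j\pi m/M}$, $m\in\mathbb Z_{[1-M,M-1]}$. They consist of matrices $\hat U_m\in\mathbb C^{n_u\times E}$ and $\hat Y_m\in\mathbb C^{n_y\times E}$ with one column per experiment, where $\hat U_{-m}=\hat U_m^*$ and $\hat Y_{-m}=\hat Y_m^*$. The data are *exact* if

$$z_m\hat X_m=A\hat X_m+B\hat U_m,\qquad \hat Y_m=C\hat X_m+D\hat U_m$$

for some matrices $\hat X_m$. *Exact FRF data* are $\hat U_m=I$ and $\hat Y_m=H(z_m)$, which presupposes that no $z_m$ is a pole.

Let $\mathcal G$ be the real vector space of all $G=(G[m])_m$ with $G[m]\in\mathbb C^E$ and $G[-m]=G[m]^*$. Each $G\in\mathcal G$ generates the real $2M$-periodic signal $\mathsf w_t(G)=(\mathsf u_t(G),\mathsf y_t(G))$, where

$$\mathsf u_t(G)=\sum_m z_m^t\hat U_mG[m],\qquad \mathsf y_t(G)=\sum_m z_m^t\hat Y_mG[m],\qquad t\in\mathbb Z .$$

These maps are the block rows of the data matrices in [3]. For exact data, $\mathsf w(G)$ is a trajectory of $\Sigma$. The data are *collectively persistently exciting* (CPE) of order $L$ if $G\mapsto\mathsf u_{[0,L-1]}(G)$ is onto. FRF data are CPE of order $2M-1$.

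**Lemma 1** ([3, Theorem 2]). *If exact data are CPE of order $L+n_x$, then every trajectory of length $L$ equals $\mathsf w_{[0,L-1]}(G)$ for some $G\in\mathcal G$.*

We define the shift $\Lambda$ and the window map $P$ by

$$(\Lambda G)[m]=z_mG[m],\qquad PG=\mathsf w_{[-\bar T,-1]}(G).$$

Then $\mathsf w_t(\Lambda G)=\mathsf w_{t+1}(G)$ and $\|\Lambda G\|_p=\|G\|_p$.

### C. Frequency-domain data-driven predictive control

Fix a horizon $T\geqslant1$, a continuous stage cost $\ell\geqslant0$, a closed set $\mathbb A$ of admissible input-output pairs and a norm $\rho$ on $\mathcal G$. At time $k$, FreePC solves

$$\begin{aligned}\min_{G\in\mathcal G,\ \sigma}\quad&\lambda_\sigma\|\sigma\|_1+\lambda_G\,\rho(G)+\sum_{t=0}^{T-1}\ell(\mathsf w_t(G))\\ \text{s.t.}\quad&\mathsf u_{[-\bar T,-1]}(G)=u_{[k-\bar T,k-1]},\\ &\mathsf y_{[-\bar T,-1]}(G)=y_{[k-\bar T,k-1]}+\sigma,\\ &\mathsf w_t(G)\in\mathbb A,\quad t\in\mathbb Z_{[0,T-1]},\end{aligned}\tag{1}$$

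and applies $u_k=\mathsf u_0(G)$ for a minimizer $G$. Our results hold for every choice of minimizers. The scheme of [3] is (1) with $\rho=\|\cdot\|_1$. Its decision variable is $\Lambda^{-\bar T}G$, which has the same norm.

## III. Problem setting

A *set-point* is an equilibrium pair $w_{\rm ss}$ of $\Sigma$ in the interior of $\mathbb A$ with $\ell(w_{\rm ss})=0$. Our goal is to determine for which norms, weights and horizons (1) renders it asymptotically stable. Section IV allows any set-point. Afterwards we take $w_{\rm ss}=0$, which covers other set-points when (1) is applied to the deviations $w_k-w_{\rm ss}$.

In [3], the data are required to be CPE of order $\bar T+T+n_x$, so that every trajectory can be planned. We do not impose this condition. For exact data, every plan is a true trajectory, however long the horizon is.

## IV. FreePC with the 1-norm

Let $\beta$ be the largest Euclidean norm of a column of the matrices $(\hat U_m,\hat Y_m)$.

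**Theorem 1.** *Consider (1) with exact FRF data, $\rho=\|\cdot\|_1$, $\lambda_G,\lambda_\sigma>0$ and a convex differentiable $\ell$. Let $q\geqslant1$ be an integer with $2q\leqslant\bar T$. Let $\bar w=\mathsf w(\bar G)$, where $\bar G[m]=0$ unless $z_m^q=1$. Suppose that, for all $t$, we have $\bar w_t\in\mathbb A$ and*

$$\|\nabla\ell(\bar w_t)\|_2<\frac1{T(T+1)}\min\Big\{\lambda_\sigma,\ \frac{\lambda_G}{4qT\beta}\Big\}.\tag{2}$$

*Then the closed loop with $\xi_0=\bar w_{[-\bar T,-1]}$ satisfies $w_k=\bar w_k$ for all $k\geqslant0$. In particular, if $\bar T\geqslant2$, then no set-point is asymptotically stable.*

We make three comments on Theorem 1.

- It also applies to stable plants. FreePC then spends input effort to maintain a deviation that would otherwise decay.
- For $q=1$, all equilibria near the set-point are closed-loop equilibria, so a plant in steady state ignores small set-point changes. This case persists if the 1-norm is applied to the real coordinates of [3], since that norm dominates $\|G\|_1$ and agrees with it on constant signals.
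- The bound (2) depends on the grid only through $\beta$. For the values $M=40$, $\bar T=12$ and $n_u=2$ in the case study of [3], exact data and $q=5$ give a ten-dimensional family of periodic closed-loop trajectories.

Trapping is not confined to windows that are periodic from the start.

**Example 1** (A dense set of trapped windows). Take $y_k=u_{k-1}$, exact FRF data with $M=2$, $\bar T=1$, $\ell=0$, $\sigma=0$ and no constraints. Write $(a,b)=(u_{k-2},u_{k-1})$ and $g=G[0]$. The constraints in (1) give

$$\|G\|_1=|g|+\sqrt{(a-g)^2+(b-g)^2},\qquad u_k=2g-a .$$

The unique minimizer $g$ is the median of $0$, $a$ and $b$, so $u_k\in\{-a,\ a,\ 2b-a\}$. Each update preserves the group $a\mathbb Z+b\mathbb Z$, as in Euclid's algorithm. Hence no nonzero window with commensurable entries converges to zero. With the 2-norm, we find $g=(a+b)/4$ and $u_k=(b-a)/2$, and both closed-loop poles have modulus $1/\sqrt2$.

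## V. FreePC with a smooth norm

### A. A Lyapunov function given by the data

**Assumption 2.** The norm $\rho$ is differentiable on $\mathcal G\setminus\{0\}$, and $\rho(\Lambda G)=\rho(G)$ for all $G$.

Every $p$-norm with $1<p<\infty$ satisfies Assumption 2, also with arbitrary positive weights per frequency. Persistence of excitation enters through the next lemma.

**Lemma 2.** *Let exact data be CPE of order $\bar T+1+n_x$. Then there exist an integer $K\geqslant1$ and constants $c>0$, $\gamma\geqslant1$ for which the following statements hold:*

*(i) For every $\xi\in\mathcal B$, there is $\Delta\in\mathcal G$ with $P\Delta=\xi$, $\mathsf u_0(\Delta)=0$ and $\rho(\Delta)\leqslant c\|\xi\|_1$.*

*(ii) Every $G\in\mathcal G$ can be written as $G=\sum_{i=0}^K\Lambda^{-i}h_i$ with $Ph_i=0$ and $\sum_i\rho(h_i)\leqslant\gamma\rho(G)$.*

*One may take $K=n_u\bar T+n_x$.*

Statement (ii) says that the changes of plan available at $K+1$ consecutive instants together span all plans. Our Lyapunov function is the following norm on $\mathcal B$:

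$$\|\xi\|_\rho=\min\{\rho(G):PG=\xi\}.$$

Let $\rho_*$ be the dual norm of $\rho$, and let

$$\delta(\tau)=\min\{1-\tfrac12\rho_*(s+s'):\ \rho_*(s)=\rho_*(s')=1,\ \rho_*(s-s')\geqslant\tau\},\qquad0<\tau\leqslant1 .$$

Since $\rho$ is differentiable, $\rho_*$ is strictly convex, and $\delta(\tau)>0$ by compactness. We fix any $\eta$ with

$$0<\eta\leqslant\frac{\delta(1/(K\gamma))}{K+2}.\tag{3}$$

For $p$-norms, Clarkson's inequalities [16] bound $\delta$ from below independently of the dimension. If $p\leqslant2$, then $\delta(\tau)\geqslant(\tau/2)^{p'}/p'$. None of $K$, $c$, $\gamma$ and $\eta$ depends on the horizon, the stage cost or the weights.

### B. Stability for every horizon

We allow two kinds of errors. First, (1) may be run with conjugate-symmetric output data $\tilde Y_m$ in place of the exact $\hat Y_m$. These generate signals $\tilde{\mathsf y}_t(G)$, and we put

$$\varepsilon=\max_{\rho(G)\leqslant1}\big\|\tilde{\mathsf y}_{[-\bar T,-1]}(G)-\mathsf y_{[-\bar T,-1]}(G)\big\|_1 .$$

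Second, (1) may receive $y_k+n_k$ in place of $y_k$, where $\|n_{[k-\bar T,k-1]}\|_1\leqslant\bar n$ for all $k$. The symbols $P$, $\mathsf w$ and $\xi_k$ still refer to the exact data and the true signals.

**Theorem 2.** *Let the exact data be CPE of order $\bar T+1+n_x$, and let Assumption 2 hold. Suppose that $\ell(w)\leqslant\bar\ell\|w\|_2^2$ with $\bar\ell>0$, and that $\mathbb A$ contains the ball $\|w\|_2\leqslant r_{\mathbb A}$ with $r_{\mathbb A}>0$. Let $T\geqslant1$ and $\lambda_G>0$ be arbitrary, and suppose that $\mu=\lambda_\sigma/\lambda_G$ satisfies*

$$\mu\geqslant c,\qquad\mu\varepsilon\leqslant\eta/16.\tag{4}$$

*Put $b=\varepsilon+\max_{\rho(G)\leqslant1}\|\mathsf w_0(G)\|_2$ and*

$$r=\min\Big\{\frac{r_{\mathbb A}}{2b},\ \frac{\eta\lambda_G}{32\,T\bar\ell b^2}\Big\}.$$

*If $\|\xi_0\|_\rho\leqslant r$ and $6\mu\bar n/\eta\leqslant r$, then, for all $k\geqslant0$, problem (1) is feasible, $w_k\in\mathbb A$, and*

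$$\|\xi_k\|_\rho\leqslant2\max\big\{(1-\eta)^{\lfloor k/K\rfloor}\|\xi_0\|_\rho,\ 6\mu\bar n/\eta\big\}.$$

Theorem 2 calls for some discussion.

- It includes $T=1$ with an unstable plant, for which the unregularized scheme may fail to stabilize. Without constraints, the guaranteed region of attraction grows linearly with $\lambda_G$.
- For $\bar n=0$, the state converges exponentially to the origin despite the errors in the off-line data.
- The order of excitation cannot be lowered in general. For $n_u=1$ and exact FRF data with $2M-1=\bar T+n_x$, the map $P$ is injective. With $\sigma=0$, the controller then follows its first periodic plan forever.
- Near the origin, the norm dominates the stage cost, and FreePC picks a plan of almost minimal norm. The local dynamics are therefore tuned through $\rho$. For exact FRF data and a positive definite quadratic $\ell$, one choice satisfying Assumption 2 is $\rho(G)^2=\sum_{t=0}^{2M-1}\ell(\mathsf w_t(G))$.

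The rate and the tolerable FRF error do not deteriorate when the grid is refined. Let $L_\star=2\bar T+4n_x+3$.

**Proposition 1.** *Suppose that $A$ has no eigenvalues on the unit circle. Consider exact FRF data with $2M\geqslant L_\star+\bar T$, and $\rho=\|\cdot\|_p$ with $1<p<\infty$. Then $K$, $\gamma$ and $\eta$ can be chosen independently of $M$, and one may take $c=c_0(2M)^{-1/p'}$ with $c_0$ independent of $M$. For $\mu=c$, condition (4) holds whenever each column of each $\tilde Y_m-H(z_m)$ has 1-norm at most $\eta/(16c_0n_u\bar T)$.*

### C. Comparison with time-domain data

The equivalence of FreePC and DeePC in [3] does not survive regularization, even at the level of stability.

**Example 2** (DeePC with pulse-response data). Let $n_u=1$, and let $A$ have an eigenvalue of modulus greater than one. Record the response from rest to a unit pulse, with enough zeros on both sides for persistence of excitation of order $\bar T+T+n_x$. Consider DeePC without constraints or slack, with $0\leqslant\ell(w)\leqslant\bar\ell\|w\|_2^2$ and regularizer $\lambda_g\|g\|_p$. Here $T\geqslant1$, $\lambda_g>0$ and $p\in[1,\infty)$ are arbitrary.

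The $T$ Hankel columns with the pulse in their future part have zero past, and their coefficients are the planned inputs. Setting these coefficients to zero in a minimizer $g$ gives a feasible vector $g'$. As $\xi_k\to0$, optimality yields $\|g\|_p=O(\|\xi_k\|_2)$ and $\|g\|_p-\|g'\|_p=O(\|\xi_k\|_2^2)$. Hence

$$|u_k|^p\leqslant\|g\|_p^p-\|g'\|_p^p=O(\|\xi_k\|_2^{p+1}).$$

Thus $u_k=o(\|\xi_k\|_2)$, and the origin is unstable by Lyapunov's indirect method.

## VI. Beyond local stability

The results of this section concern the following nominal setting.

**Assumption 3.** $A$ has no eigenvalues on the unit circle. Problem (1) uses exact FRF data with $2M\geqslant L_\star+\bar T$, exact measurements and $\sigma=0$. Moreover, $\rho=\|\cdot\|_p$ with $1\leqslant p<\infty$, and $\ell(w)=w^\top Qw$ with $Q\succ0$.

### A. Global stability for every weight

**Theorem 3.** *Let Assumption 3 hold with $p>1$ and $\mathbb A=\mathbb R^{n_u+n_y}$. Then there exist $T_0$, $c_\star$ and $\alpha\in(0,1)$, depending only on $\Sigma$, $\bar T$, $Q$ and $p$, such that*

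$$\|\xi_k\|_2\leqslant c_\star\alpha^k\|\xi_0\|_2$$

*for all $k\geqslant0$, all $\xi_0\in\mathcal B$, all $\lambda_G\geqslant0$, and all $T,M$ with $T_0\leqslant T\leqslant2M-T_0$.*

For $\lambda_G=0$, this is the familiar stability for long horizons, see [5]. Theorem 3 shows that one horizon and one decay estimate serve for all weights. By Theorem 1 and Example 2, the statement fails for the 1-norm and for general time-domain data.

### B. Constraints

Plans have period $2M$. With $T=2M$, the constraints in (1) therefore hold along the entire plan, and no coefficients are added. Let $V(\xi)$ be the optimal value of (1), with $V(\xi)=\infty$ if it is infeasible. Let $\ell_\partial\in(0,\infty]$ be the infimum of $\ell$ outside the interior of $\mathbb A$, and define

$$\mathcal D_M=\{\xi\in\mathcal B:\ V(\xi)<\lfloor2M/L_\star\rfloor\,\ell_\partial\}.$$

**Theorem 4.** *Let Assumption 3 hold with $T=2M$ and $\lambda_G\geqslant0$, and let $\mathbb A$ be convex with the origin in its interior. Then the following statements hold:*

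*(i) If (1) is feasible at $k=0$, then it remains feasible, $w_k\in\mathbb A$ for all $k\geqslant0$, and $V(\xi_k)$ is nonincreasing. The origin is Lyapunov stable.*

*(ii) Let $\xi_0\in\mathcal D_M$. If $p>1$, then $w_k\to0$. If $p=1$, then $w_{k+2M}-w_k\to0$ and $\limsup_k\|w_k\|_2\leqslant\bar c\lambda_G$, where $\bar c$ depends only on $\Sigma$, $\bar T$ and $Q$.*

*(iii) Every window of an admissible trajectory that starts and ends at rest belongs to $\mathcal D_M$ for all sufficiently large $M$.*

Given $n_x$, membership of $\mathcal D_M$ can be checked by solving (1) once. For $\bar T\geqslant2$ and fixed $M$, Theorem 1 shows that the bound for $p=1$ has the correct order as $\lambda_G\to0$.

## VII. Conclusions

In this paper, we showed that the regularizer of FreePC governs its closed-loop behavior near the set-point, because a time shift leaves it unchanged. With exact FRF data, the 1-norm preserves small offsets and oscillations. With a sufficient slack penalty, a smooth norm removes them for every horizon, so that frequency-domain data offer a stability guarantee that general time-domain data lack. Theorem 2 is local, and Theorems 3 and 4 assume exact data. We have not treated $p=\infty$, and we leave open when the windows trapped by the 1-norm form a set of positive measure.

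## Appendix

### A. Proof of Theorem 1

The pair $(\bar G,0)$ is feasible at $k=0$. Let $(G,\sigma)$ be any feasible pair, and put

$$\Theta=\sum_m|1-z_m^q|^2\,\|G[m]\|_1,\qquad e_t=\mathsf w_t(G)-\bar w_t .$$

*1) The regularizer.* Define

$$F(z)=\frac1q\sum_{i=0}^{q-1}z^i,\qquad\phi(z)=\frac{1+z}2F(z)^2=\sum_{i=0}^{2q-1}\phi_iz^i .$$

For each $q$-th root of unity $\zeta$,

$$\sum_{i=0}^{2q-1}\phi_i\zeta^{-i}\mathsf u_{i-2q}(G)=\sum_m\phi(z_m/\zeta)\,z_m^{-2q}\,G[m].$$

The left-hand side involves only inputs in the window, so it is the same for $G$ and $\bar G$. For $\bar G$, the right-hand side equals $\bar G[m]$ if $\zeta=z_m$, and zero if $\zeta$ is not on the grid. Hence

$$\|\bar G\|_1\leqslant\sum_m\|G[m]\|_1\sum_\zeta|\phi(z_m/\zeta)| .$$

For $|z|=1$, we have $\sum_\zeta|F(z/\zeta)|^2=1$ by Parseval's identity. Moreover, $|1+z|/2\leqslant1-|1-z|^2/8$ and $|F(z/\zeta)|\,|1-z/\zeta|=|1-z^q|/q$. It follows that $\sum_\zeta|\phi(z/\zeta)|\leqslant1-|1-z^q|^2/(8q)$, and thus

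$$\|G\|_1-\|\bar G\|_1\geqslant\Theta/(8q).\tag{5}$$

*2) The stage cost.* Since $\bar w$ has period $q$, we have $\|e_t-2e_{t-q}+e_{t-2q}\|_2\leqslant\beta\Theta$ for all $t$. Write $t\in\mathbb Z_{[0,T-1]}$ as $t=s+iq$ with $s\in\mathbb Z_{[-q,-1]}$ and $1\leqslant i\leqslant T$. Summing the second differences gives

$$\|e_t-(i+1)e_s+ie_{s-q}\|_2\leqslant\tfrac12i(i+1)\beta\Theta .$$

Both $s$ and $s-q$ lie in the window, so $\|e_s\|_2+\|e_{s-q}\|_2\leqslant\|\sigma\|_1$. Therefore

$$\|e_t\|_2\leqslant(T+1)\big(\|\sigma\|_1+\tfrac12T\beta\Theta\big).\tag{6}$$

*3) Conclusion.* By (5), (6) and convexity of $\ell$, the cost of $(G,\sigma)$ exceeds that of $(\bar G,0)$ by at least

$$\lambda_\sigma\|\sigma\|_1+\frac{\lambda_G\Theta}{8q}-T(T+1)\big(\|\sigma\|_1+\tfrac12T\beta\Theta\big)\max_t\|\nabla\ell(\bar w_t)\|_2 .$$

By (2), this is positive unless $\sigma=0$ and $\Theta=0$. Every minimizer thus has $e_0=0$ by (6), so $w_0=\bar w_0$. Repeating the argument with $\Lambda\bar G,\Lambda^2\bar G,\dots$ proves the first claim.

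Finally, $\nabla\ell$ is continuous and vanishes at a set-point. Taking $q=1$ shows that all nearby equilibria are closed-loop equilibria, so the set-point is not attractive. ∎

### B. Proof of Lemma 2

By Lemma 1 with $L=\bar T+1$, the map $G\mapsto(PG,\mathsf u_0(G))$ is onto $\mathcal B\times\mathbb R^{n_u}$. A linear right inverse gives (i).

For (ii), let $\mathcal K_i=\sum_{l=0}^i\Lambda^{-l}\ker P$, so that $\mathcal K_{i+1}=\ker P+\Lambda^{-1}\mathcal K_i$. These spaces increase strictly until they become constant. The codimension of $\ker P$ is $\dim\mathcal B=n_u\bar T+n_x=K$. Hence $\mathcal K_{K+1}=\mathcal K_K$, and $\mathcal K_K$ is invariant under $\Lambda^{-1}$, and thus under $\Lambda$.

Let $\xi\in P\mathcal K_K$, and let $\xi^+$ be its successor under any input. By Lemma 1, there is $G$ with $PG=\xi$ and $P\Lambda G=\xi^+$. Since $\ker P\subset\mathcal K_K$, we have $G\in\mathcal K_K$, and so $\xi^+\in P\mathcal K_K$. By controllability, every window is reachable from zero. Therefore $P\mathcal K_K=\mathcal B$, which implies $\mathcal K_K=\mathcal G$. A linear right inverse of $(h_i)\mapsto\sum_i\Lambda^{-i}h_i$ provides $\gamma$. ∎

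### C. Proof of Theorem 2

We first show that plans of almost minimal norm force convergence.

**Lemma 3.** *Let Assumption 2, the conclusions of Lemma 2, and (3) hold. Let $0\leqslant a_\infty\leqslant r$ and $\|\xi_0\|_\rho\leqslant r$. Suppose that, whenever $\|\xi_k\|_\rho\leqslant2r$, the next window is $\xi_{k+1}=P\Lambda G_k$ for some $G_k$ with*

$$PG_k=\xi_k,\qquad\rho(G_k)\leqslant(1+\eta/4)\|\xi_k\|_\rho+\eta a_\infty/2.\tag{7}$$

*Then, for all $k\geqslant0$,*

$$\|\xi_k\|_\rho\leqslant\rho(G_k)\leqslant2\max\{(1-\eta)^{\lfloor k/K\rfloor}\|\xi_0\|_\rho,\ a_\infty\}.$$

*Proof.* Write $N_k=\|\xi_k\|_\rho$, and let $\max\{N_0,a_\infty\}\leqslant a\leqslant r$. We claim that $\rho(G_i)\leqslant2a$ for $i<K$ and that $N_K\leqslant(1-\eta)a$. The lemma follows by applying this claim at the times $lK$ with $a=\max\{(1-\eta)^lN_0,a_\infty\}$.

By (3), $(K+2)\eta\leqslant1$. Shift invariance, (7) and induction give

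$$N_{i+1}\leqslant\rho(G_i)\leqslant N_i+\eta a\leqslant(1+(i+1)\eta)a\leqslant2a,\qquad i<K.\tag{8}$$

Suppose that $N_K>(1-\eta)a$. Then (8) implies $a>0$ and $N_i>(1-(K+1-i)\eta)a>0$ for all $i\leqslant K$.

By the Hahn–Banach theorem, there is a functional $\pi_i$ of norm one on $(\mathcal B,\|\cdot\|_\rho)$ with $\pi_i(\xi_i)=N_i$. The functional $s_i=\pi_iP$ vanishes on $\ker P$ and satisfies $\rho_*(s_i)=\rho_*(s_i\Lambda)=1$. For $i<K$,

$$\tfrac12(s_i+s_{i+1}\Lambda)(G_i)=\tfrac12(N_i+N_{i+1})>(1-(K+1-i)\eta)a\geqslant(1-(K+2)\eta)\,\rho(G_i),$$

where the last step uses (8). By (3) and the definition of $\delta$, we obtain $\rho_*(s_i-s_{i+1}\Lambda)<1/(K\gamma)$. Since $\Lambda$ is an isometry, summation yields

$$\rho_*(s_0-s_i\Lambda^i)<1/\gamma,\qquad i\leqslant K .$$

Choose $G$ with $s_0(G)=\rho(G)=1$, and split it as in Lemma 2(ii). As $s_i(h_i)=0$,

$$1=\sum_{i=0}^K(s_0-s_i\Lambda^i)(\Lambda^{-i}h_i)<\frac1\gamma\sum_{i=0}^K\rho(h_i)\leqslant1 .$$

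This contradiction proves the claim. ∎

We now verify (7) for FreePC. Let $\theta=\eta/16$ and $N=\|\xi_k\|_\rho\leqslant2r$, and take $G$ with $PG=\xi_k$ and $\rho(G)=N$. Its predicted samples have norm at most $bN\leqslant r_{\mathbb A}$. Hence $G$ is feasible, with a slack of 1-norm at most $\varepsilon N+\bar n$. Its stage costs sum to at most $T\bar\ell b^2N^2\leqslant\theta\lambda_GN$. By (4) and $\ell\geqslant0$, every minimizer $(\tilde G,\sigma)$ therefore satisfies

$$\rho(\tilde G)+\mu\|\sigma\|_1\leqslant(1+2\theta)N+\mu\bar n .$$

The window $\xi_k-P\tilde G$ lies in $\mathcal B$, and its 1-norm is at most $\|\sigma\|_1+\bar n+\varepsilon\rho(\tilde G)$. Let $\Delta$ be given for this window by Lemma 2(i), and put $G_k=\tilde G+\Delta$. Then $PG_k=\xi_k$ and $\mathsf u_0(G_k)=u_k$. By Assumption 1, $w_k=\mathsf w_0(G_k)$ and $\xi_{k+1}=P\Lambda G_k$. Using $c\leqslant\mu$, we find

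$$\rho(G_k)\leqslant(1+\theta)\big(\rho(\tilde G)+\mu\|\sigma\|_1\big)+\mu\bar n\leqslant(1+4\theta)N+3\mu\bar n .$$

This is (7) with $a_\infty=6\mu\bar n/\eta$. Lemma 3 gives the stated estimate, and hence feasibility at all times. Finally, $\|w_k\|_2\leqslant b\rho(G_k)\leqslant2br\leqslant r_{\mathbb A}$. ∎

### D. Proof of Proposition 1

For a $2M$-periodic sequence $v$, let $\mathcal Fv(z)=\sum_{t=0}^{2M-1}v_tz^{-t}$, where $z^{2M}=1$. The grid contains all these points except $-1$. For exact FRF data, Fourier inversion shows that a real periodic $w=(u,y)$ equals $\mathsf w(G)$ for some $G$ if and only if

$$\mathcal Fy(z_m)=H(z_m)\mathcal Fu(z_m)\ \text{ for all }m,\qquad\mathcal Fw(-1)=0.\tag{9}$$

In that case, $G[m]=\mathcal Fu(z_m)/(2M)$. If $v$ is a finitely supported trajectory and $\kappa$ is odd, then the periodization of $v_t+v_{t-\kappa}$ satisfies (9).

By controllability, each $\xi\in\mathcal B$ extends, linearly in $\xi$, to a trajectory $v$ that equals $\xi$ on $\mathbb Z_{[-\bar T,-1]}$, has zero input at time $0$, and is supported in $\mathbb Z_{[-\bar T-n_x,n_x]}$. Let $\kappa$ be the odd one of $\bar T+2n_x+1$ and $\bar T+2n_x+2$. Then $v_t+v_{t-\kappa}$ is supported in

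$$\mathcal I=\mathbb Z_{[-\bar T-n_x,\ \bar T+3n_x+2]},$$

which has $L_\star$ elements. We obtain a linear map $R:\mathcal B\to\mathcal G$ such that $\mathsf w(R\xi)$ vanishes outside $\mathcal I$ modulo $2M$, and

$$PR\xi=\xi,\quad\mathsf u_0(R\xi)=0,\quad\sum_{t\in\mathcal I}\|\mathsf w_t(R\xi)\|_1\leqslant c_0\|\xi\|_2,\quad\|R\xi\|_p\leqslant c_0(2M)^{-1/p'}\|\xi\|_2.\tag{10}$$

Here $c_0$ depends only on $\Sigma$ and $\bar T$. The last bound holds for all $p\in[1,\infty)$ and follows from the preceding one. Since $2M\geqslant L_\star+\bar T$, the $\bar T$ samples after $\mathcal I$ are zero. Thus $P\Lambda^{K_\star}R=0$ for $K_\star=L_\star-n_x$.

By (10), Lemma 2(i) holds with $c=c_0(2M)^{-1/p'}$. For Lemma 2(ii), take $K=K_\star$, $h_0=G-RPG$, $h_K=\Lambda^KRPG$ and all other $h_i=0$. We have

$$\|PG\|_2\leqslant\sqrt{\bar T}\beta\|G\|_1,\qquad\|G\|_1\leqslant n_u(2M)^{1/p'}\|G\|_p .$$

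Hence any $\gamma\geqslant1+2c_0n_u\sqrt{\bar T}\beta$ works. As $H$ is bounded on the unit circle, $\beta$ is bounded independently of $M$. The dual norm is $\|\cdot\|_{p'}$, so $\eta$ can also be chosen independently of $M$ by [16].

Finally, if the columns of the errors have 1-norm at most $\bar e$, then $\varepsilon\leqslant\bar T\bar e\,n_u(2M)^{1/p'}$. This gives the last claim. ∎

### E. Proof of Theorem 3

In this subsection, all constants, including those in $O(\cdot)$, are independent of $T$, $M$ and $\lambda_G$. We first show that the tail of a plan can be removed at almost no cost.

**Lemma 4.** *Let Assumption 3 hold. For every $\epsilon>0$, there is $T_\epsilon$ with the following property. If $T_\epsilon\leqslant T\leqslant2M-T_\epsilon$, then every $G$ admits a $G'$ with $PG'=PG$, $\|G'\|_p\leqslant(1+\epsilon)\|G\|_p$ and*

$$\sum_{t=-\bar T}^{T-1}\ell(\mathsf w_t(G'))\leqslant(1+\epsilon)\sum_{t=-\bar T}^{T_\epsilon-2}\ell(\mathsf w_t(G)).$$

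*Proof.* Let $\mathbb E$ denote the average over the points $z^{2M}=1$, and put $[v]=(\mathbb E\|\mathcal Fv\|_p^p)^{1/p}$ for periodic $v$. This norm is shift invariant. It satisfies $\max_t\|v_t\|_p\leqslant[v]$, and $[\varphi v]\leqslant(\mathbb E|\mathcal F\varphi|)[v]$ for scalar periodic $\varphi$. For $w=(u,y)=\mathsf w(G)$,

$$[u]=(2M)^{1/p'}\|G\|_p,\qquad[w]=O([u]).\tag{11}$$

Take a right coprime polynomial factorization $H=\Gamma_y\Gamma_u^{-1}$ [17]. Then $\Gamma=(\Gamma_u,\Gamma_y)=\sum_i\Gamma_iz^i$ has a polynomial left inverse $\Gamma^-$, and $\Gamma_u$ is invertible on the unit circle. Let $d$ bound the degrees of $\Gamma$ and $\Gamma^-$, and let $(\mathsf Sv)_t=v_{t+1}$. The sequence $v=\Gamma^-(\mathsf S)w$ satisfies $w=\Gamma(\mathsf S)v$.

For an integer $\tau>d+\bar T$ to be chosen, put

$$\nu=\lceil\tau^{4p}\rceil,\qquad T_\epsilon=4\tau+2\nu,\qquad\mathcal E^2=\sum_{t=-\bar T}^{3\tau}\ell(w_t).$$

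The constants in $O(\cdot)$ below do not depend on $\tau$.

*1) Tapering.* Let $\varphi$ be the periodization of $\max\{1-|t|/\tau,0\}$, and define

$$w^1=\Gamma(\mathsf S)(\varphi v)=\varphi w+e,\qquad e_t=\sum_{i=0}^d(\varphi_{t+i}-\varphi_t)\Gamma_iv_{t+i}.$$

The sequence $w^1=(u^1,y^1)$ satisfies the first condition in (9) and is supported in $-2\tau<t<\tau$ modulo $2M$. Since $\mathcal F\varphi\geqslant0$, we have $\mathbb E|\mathcal F\varphi|=\varphi_0=1$. The Cauchy–Schwarz inequality gives, for $0\leqslant i\leqslant d$,

$$\mathbb E|(z^i-1)\mathcal F\varphi|\leqslant(2-2\varphi_i)^{1/2}=O(\tau^{-1/2}).$$

Thus $[u^1]\leqslant(1+O(\tau^{-1/2}))[u]$. Moreover, $\|e_t\|_2=O(\tau^{-1})\sum_{s=t}^{t+2d}\|w_s\|_2$, and $e_t=0$ for $\tau\leqslant t<T$. Consequently,

$$\Big(\sum_{t=-\bar T}^{T-1}\ell(w^1_t)\Big)^{1/2}\leqslant(1+O(\tau^{-1}))\,\mathcal E,$$

and the window defect $\chi=PG-w^1_{[-\bar T,-1]}$ satisfies $\|\chi\|_2=O(\tau^{-1})\min\{\mathcal E,[u]\}$.

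*2) Removing the component at $-1$.* Let $\Phi(z)=z^{2\tau}((1-z)/2)^{2\nu}$ and $w^2=w^1-\Phi(\mathsf S)w^1$. As $\Phi(-1)=1$, (9) gives $w^2=\mathsf w(G^2)$ for some $G^2$. The correction is supported in $-T_\epsilon<t<-\tau$ modulo $2M$, so $w^2=w^1$ on $\mathbb Z_{[-\bar T,T-1]}$. We have

$$\mathbb E|\Phi|^p\leqslant\mathbb E|\Phi|=\binom{2\nu}{\nu}4^{-\nu}\leqslant\nu^{-1/2}\leqslant\tau^{-2p},\qquad\max_z\|\mathcal Fu^1(z)\|_p\leqslant3\tau[u^1].$$

Hence the input part of $w^2$ satisfies $[u^2]\leqslant(1+3/\tau)[u^1]$.

*3) Restoring the window.* Since $\chi=PG-PG^2\in\mathcal B$, we may put $G'=G^2+R\chi$. Then $PG'=PG$. By (10), (11) and the bound on $\chi$, both required inequalities hold with a factor $1+O(\tau^{-1/2})$. It remains to take $\tau$ large. ∎

We turn to Theorem 3. Rescale the norm to $\rho(G)=(2M)^{1/p'}\|G\|_p$, and let $\lambda=\lambda_G(2M)^{-1/p'}$. This changes neither (1) nor the constants $K$ and $\eta$ of Proposition 1. By (10) and (11), $\|\xi\|_\rho$ and $\|\xi\|_2$ are equivalent uniformly in $M$. The minimizer $G_k$ of (1) attains

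$$W(\xi_k)=\min\Big\{\lambda\rho(G)+\sum_{t=-\bar T}^{T-1}\ell(\mathsf w_t(G)):\ PG=\xi_k\Big\},$$

and $\xi_{k+1}=P\Lambda G_k$. The stage costs within a window $\xi$ sum to at least $c_1\|\xi\|_\rho^2$ for some $c_1>0$. Applying Lemma 4 with $\epsilon=\eta/8$ to a plan of minimal norm, and using (11), we obtain $c_2\geqslant c_1$ such that

$$c_1\|\xi\|_\rho^2\leqslant W(\xi)\leqslant(1+\eta/8)\lambda\|\xi\|_\rho+c_2\|\xi\|_\rho^2.\tag{12}$$

Let $r=\eta\lambda/(16c_2)$.

*Small windows.* If $\lambda>0$ and $\|\xi_k\|_\rho\leqslant2r$, then (12) gives $\rho(G_k)\leqslant W(\xi_k)/\lambda\leqslant(1+\eta/4)\|\xi_k\|_\rho$. By Lemma 3, $\|\xi_{k_0}\|_\rho\leqslant r$ implies

$$\|\xi_k\|_\rho\leqslant2(1-\eta)^{\lfloor(k-k_0)/K\rfloor}\|\xi_{k_0}\|_\rho,\qquad k\geqslant k_0.\tag{13}$$

This also holds for $\lambda=0$, since then $r=0$ and the zero window stays zero.

*Large windows.* If $\|\xi\|_\rho\geqslant r$, then (12) gives $W(\xi)\leqslant c_3\|\xi\|_\rho^2$ with $c_3=(3+16/\eta)c_2$. Let $\vartheta=c_1/(2c_3)$, and choose $\epsilon>0$ with $(1+\epsilon)^{\bar T}\leqslant1+\vartheta$. Set $T_0=\max\{T_{\eta/8},T_\epsilon\}$. Lemma 4, applied to $\Lambda G_k$, yields for all $k$

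$$W(\xi_{k+1})\leqslant(1+\epsilon)\big(W(\xi_k)-\ell(w_{k-\bar T})\big).$$

Iterating $\bar T$ times, we find for $\|\xi_k\|_\rho\geqslant r$ that

$$W(\xi_{k+\bar T})\leqslant(1+\vartheta)W(\xi_k)-c_1\|\xi_k\|_\rho^2\leqslant(1-\vartheta)W(\xi_k).$$

If $\|\xi_0\|_\rho>r$, it follows that

$$c_1\|\xi_k\|_\rho^2\leqslant2c_3(1-\vartheta)^{\lfloor k/\bar T\rfloor}\|\xi_0\|_\rho^2$$

up to and including the first time $k_0$, if any, with $\|\xi_{k_0}\|_\rho\leqslant r$. Together with (13), this proves the theorem. ∎

### F. Proof of Theorem 4

Define

$$J(g)=\sum_{t=0}^{2M-1}\ell(\mathsf w_t(g)),\qquad f(g)=J(g)+\lambda_G\|g\|_p,\qquad\mathcal A=\{g\in\mathcal G:\mathsf w_t(g)\in\mathbb A\text{ for all }t\}.$$

All three are invariant under $\Lambda$, and $J$ is a positive definite quadratic form. Let $G_k$ be the minimizer of (1). Then $g_k=\Lambda^{-k}G_k$ minimizes $f$ on the convex set $\{g\in\mathcal A:P\Lambda^kg=\xi_k\}$, and $w_k=\mathsf w_k(g_k)$.

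*1) Proof of statement (i).* The plan $g_k$ belongs to the feasible set at time $k+1$. This gives recursive feasibility and $w_k\in\mathbb A$. Since $f$ is the sum of $J$ and a convex function, optimality of $g_{k+1}$ implies

$$V(\xi_k)-V(\xi_{k+1})\geqslant J(g_k-g_{k+1}).\tag{14}$$

A period contains the window, so $V(\xi)\geqslant\lambda_{\min}(Q)\|\xi\|_2^2$. For small $\xi$, we also have $V(\xi)\leqslant f(R\xi)$. Lyapunov stability follows.

*2) Proof of statement (ii).* By (14), the sequence $g_k$ is bounded and $g_{k+1}-g_k\to0$. Hence $w_{k+2M}-w_k\to0$. Moreover, every limit point $\bar g$ is approached along a subsequence within each residue class modulo $2M$.

Since $J(\bar g)\leqslant V(\xi_0)<\lfloor2M/L_\star\rfloor\ell_\partial$, there is an interval $t_1+\mathcal I$ on which $\mathsf w_t(\bar g)$ lies in the interior of $\mathbb A$. Let $\Pi=\Lambda^{-t_1}RP\Lambda^{t_1}$. For every $g$, the signal $\mathsf w(\Pi g)$ vanishes outside $t_1+\mathcal I$ modulo $2M$, and

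$$P\Lambda^{t_1}(g-\Pi g)=0,\qquad P\Lambda^{t_1+K_\star}\Pi g=0 .$$

There is $s_0\in(0,1)$ such that, for $0<s\leqslant s_0$ and all $g\in\mathcal A$ near $\bar g$, both $g-s(g-\Pi g)$ and $g-s\Pi g$ belong to $\mathcal A$. Indeed, on $t_1+\mathcal I$ their samples remain in the interior of $\mathbb A$. Elsewhere, they equal $(1-s)\mathsf w_t(g)$ and $\mathsf w_t(g)$, respectively.

For $g=g_k$ near $\bar g$, the first perturbation is therefore feasible when $k\equiv t_1$, and the second when $k\equiv t_1+K_\star$ modulo $2M$. Optimality and passage to the limit give

$$f(\bar g-sh)\geqslant f(\bar g),\qquad h\in\{\bar g-\Pi\bar g,\ \Pi\bar g\},\quad0<s\leqslant s_0.\tag{15}$$

Suppose that $p>1$ and $\bar g\neq0$. Then $f$ is differentiable at $\bar g$, and (15) gives $\langle\nabla f(\bar g),h\rangle\leqslant0$ for both directions. Adding them yields $2J(\bar g)+\lambda_G\|\bar g\|_p\leqslant0$, which is impossible. Hence $g_k\to0$ and $w_k\to0$.

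For $p=1$, (15) gives $\langle\nabla J(\bar g),h\rangle\leqslant\lambda_G\|h\|_1$. Let $\Omega^2=\sum_{t=0}^{2M-1}\|\mathsf w_t(\bar g)\|_2^2$. Parseval's identity gives $\|\bar g\|_1\leqslant\sqrt{n_u}\,\Omega$, and (10) gives $\|\Pi\bar g\|_1\leqslant c_0\Omega$. Adding the two directions, we obtain

$$2\lambda_{\min}(Q)\,\Omega^2\leqslant2J(\bar g)\leqslant\lambda_G(\sqrt{n_u}+2c_0)\,\Omega .$$

This holds for every limit point, which proves the bound with $\bar c=(\sqrt{n_u}+2c_0)/(2\lambda_{\min}(Q))$.

*3) Proof of statement (iii).* Let $v$ be a finitely supported admissible trajectory with $v_{[-\bar T,-1]}=\xi$. Choose an odd $\kappa$ larger than the length of an interval containing both its support and the window. For $M\geqslant\kappa$, the periodization of $v_t+v_{t-\kappa}$ is admissible, has window $\xi$ and satisfies (9). Therefore

$$V(\xi)\leqslant2\sum_t\big(\ell(v_t)+\lambda_G\|v_t\|_1\big).$$

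The right-hand side does not depend on $M$, so $\xi\in\mathcal D_M$ for all sufficiently large $M$. ∎
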